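# Exact Limits of Exchangeable Priors for Detecting Interactions in Analysis of Variance Models with a Diverging Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayes factors in the balanced normal two-way layout when both numbers of levels diverge and each cell holds a fixed number $m\ge2$ of observations. The intercept and scale have the right-Haar prior, and the standardized effects have proper priors. The hyper-$g/r$ priors were designed to remove the inconsistency region around the null model. We show that they leave one around the additive model, and we determine how far it can be reduced by any prior that is exchangeable over the cells of the full model. The prior of the additive model is arbitrary, provided that this model consistently beats the null model when it is true.

If the additive posterior mean is consistent, an interaction of size $\eta$ is missed whenever $(1+\eta)^m$ is below the entropy power of the limiting distribution of the standardized cell averages. A single prior attains this boundary for all limiting distributions. If estimation error is allowed, we find the exact frontier between that error and the detectable interaction size, and mixtures of $g$-priors attain it. With two replicates, consistent selection among the five standard models has a least possible worst-case estimation loss of $(\sqrt2-1)\sigma^2/2$ per observation under additivity.

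**Keywords:** ANOVA models, Bayes factor, consistency, entropy power, exchangeability, Zellner's $g$-prior.

## 1 Introduction

A two-way analysis of variance (ANOVA) usually asks whether the factors have any effect and whether they interact. The first question compares the full model with the null model, and the second compares it with the additive model. When the factors have many levels and replication is limited, the dimension $k$ of the full model is proportional to the sample size $n$. The prior then affects both answers even in the limit.

Mixtures of Zellner's $g$-prior are a standard choice for these comparisons (Zellner and Siow, 1980; Liang et al., 2008). When $n/k\to r>1$, the familiar mixtures prefer the null model throughout a region of alternatives. Such regions were obtained by Moreno et al. (2010), Maruyama (2012) and Wang (2017), and were recently compared by Moreno et al. (2025). Berger et al. (2003) showed for known variance that suitable mixtures have no such region. Wang (2017) removed it for unknown variance by placing a hyper-prior on $g/r$.

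The consistency theorem of Wang (2017) concerns comparisons with the null model. For the comparison with the additive model, inconsistency regions are available for the beta-prime prior (Maruyama, 2012; Wang and Maruyama, 2016) and the intrinsic prior (Girón et al., 2010). These results treat one prior at a time. They leave open whether a better prior can remove the second region too, and what doing so would cost.

We answer both questions for a class much larger than the $g$-prior mixtures. In a balanced design, a $g$-prior on the full model is unchanged by every permutation of the cells. Our lower bounds use only this exchangeability. They therefore also cover horseshoe, spike-and-slab and Dirichlet process priors on the standardized cell means. The additive model may have any proper prior on its standardized effects under which it consistently beats the null model.

Let $\delta$ and $\eta$ be the limiting mean squares of the standardized main effects and interactions. For balanced normal layouts with $m$ replicates and two diverging numbers of levels, we prove the following.

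1. The hyper-$g/r$ priors miss the interaction when $(1+\eta)^m<1+m(\delta+\eta)$, and detect it under the reverse inequality.
2. If the additive model is estimated consistently, no mixture of $g$-priors does better. The best exchangeable prior replaces $1+m(\delta+\eta)$ by an entropy power, which is smaller exactly when the limiting distribution of the cell means is not normal.
3. The region can be removed, even within the $g$-prior mixtures, but only by making the additive posterior mean inconsistent. For every $\eta_0\ge0$ we give the least estimation loss compatible with detecting all $\eta>\eta_0$.

The closest known phenomenon is the conditional Lindley paradox of Som et al. (2016). There the sample size is fixed, and several common $g$-prior mixtures discard one group of coefficients as another tends to infinity. Here the effects have bounded mean squares, and the bounds are sharp over all exchangeable priors. Yang (2005) established a different conflict between selection and estimation, which concerns local alternatives and minimax rates.

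Section 2 sets out the models and the consistency criteria. Section 3 describes the priors, and Section 4 states the results. Section 5 gives numerical comparisons, and Section 6 concludes. Proofs are in the appendices.

## 2 Model parameterization

Factors $A$ and $B$ have $a$ and $b$ levels, and each of the $K=ab$ cells has $m\ge2$ observations. Put
$$n=mK,\qquad N=n-1,\qquad c=1-1/m.$$
Throughout, $m$ is fixed and $\min(a,b)\to\infty$. We write
$$\mathbf Y=\mu\mathbf 1_n+\sigma(\boldsymbol\theta+\mathbf e),\qquad \mathbf e\sim N_n(\mathbf 0,\mathbf I_n),$$
where $\boldsymbol\theta\perp\mathbf 1_n$ takes a constant value $\theta_{ij}$ in cell $(i,j)$.

Model $M_\gamma$ states that $\boldsymbol\theta$ lies in a subspace $V_\gamma$ of dimension $k_\gamma$. In the numbering of Wang (2017), the models are:

- $M_1$, the null model, with $k_1=0$;
- $M_2$, factor $A$ only, with $k_2=a-1$;
- $M_3$, factor $B$ only, with $k_3=b-1$;
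- $M_4$, the additive model, with $V_4=V_2\oplus V_3$ and $k_4=a+b-2=o(n)$;
- $M_5$, the full model, with $k_5=K-1$.

Let $\mathbf H_\gamma$ be the orthogonal projection onto $V_\gamma$. Let $\mathbf Y_c$ be the centered response, and put
$$\mathbf U=\mathbf Y_c/\|\mathbf Y_c\|,\qquad z_\gamma=1-R_\gamma^2=1-\|\mathbf H_\gamma\mathbf U\|^2.$$

All sequences of true effects are assumed to have finite limits
$$\delta=\lim\frac{\|\mathbf H_4\boldsymbol\theta\|^2}{n},\qquad \eta=\lim\frac{\|\boldsymbol\theta-\mathbf H_4\boldsymbol\theta\|^2}{n},\qquad s=\delta+\eta.$$
The means and variances of noncentral chi-squared variables give, in probability,
$$\frac{\|\mathbf Y_c\|^2}{n\sigma^2}\to1+s,\qquad z_4\to\frac{1+\eta}{1+s},\qquad z_5\to\frac{c}{1+s}.\tag{1}$$
We say that *$M_\gamma$ is true* if $\boldsymbol\theta\in V_\gamma$ and $\liminf\|\boldsymbol\theta-\mathbf H_{\gamma'}\boldsymbol\theta\|^2/n>0$ whenever $V_\gamma\not\subset V_{\gamma'}$.

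A sequence is *regular with limit $G$* if the empirical distribution of the $K$ numbers $\sqrt m\,\theta_{ij}$ converges weakly to $G$ and $\int x^2\,dG=ms$. Let $f_G$ be the density of $G*N(0,1)$, the limiting distribution of the standardized cell averages. Its entropy power is
$$\mathcal N(G)=\frac1{2\pi e}\exp\Big(-2\int f_G\log f_G\Big).$$
Standard entropy inequalities (Cover and Thomas, 2006) give
$$1\le\mathcal N(G)\le1+ms.\tag{2}$$
The first is an equality exactly when $G$ is degenerate. The second is an equality exactly when $G$ is normal, possibly with variance zero.

Under $M_\gamma$ the prior is $\sigma^{-1}d\mu\,d\sigma\,\Pi_\gamma(d\boldsymbol\theta)$. Here $\Pi_\gamma$ is a probability measure on $V_\gamma$ that may depend on the design. Integrating out $\mu$ and substituting $w=\|\mathbf Y_c\|/\sigma$ gives
$$B_\gamma:=\mathrm{BF}[M_\gamma:M_1]=\iint\exp\big(w\mathbf U'\boldsymbol\theta-\|\boldsymbol\theta\|^2/2\big)\,\chi_N(dw)\,\Pi_\gamma(d\boldsymbol\theta),\tag{3}$$
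where $\chi_N(dw)\propto w^{N-1}e^{-w^2/2}dw$ is the chi distribution. Thus $B_\gamma$ is the prior predictive density of $\mathbf U$ relative to its null distribution, and it has mean one under $M_1$. Also, $\mathrm{BF}[M_\gamma:M_{\gamma'}]=B_\gamma/B_{\gamma'}$.

Our basic requirement on the additive prior is a small part of selection consistency.

**Condition (C).** Whenever $M_4$ is true, $B_4\to\infty$ in probability.

To measure estimation, let $\hat{\boldsymbol\nu}=E(\sigma\boldsymbol\theta\mid\mathbf Y,M_4)$. The *estimation loss* $\mathcal L\in[0,\infty]$ of the prior sequence $\Pi_4$ is the infimum of all $L\geq0$ such that
$$P\big(\|\hat{\boldsymbol\nu}-\sigma\boldsymbol\theta\|^2>Ln\sigma^2\big)\to0\quad\text{whenever $M_4$ is true.}$$
The requirement $\mathcal L=0$ is an in-sample version of the prediction consistency of Liang et al. (2008). On the same scale, least squares in the additive model has loss $0$, and least squares in the full model has loss $1/m$.

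## 3 Three families of priors

### 3.1 The hyper-$g/r$ priors

A mixture of $g$-priors takes $\boldsymbol\theta\mid g\sim N_n(\mathbf 0,g\mathbf H_\gamma)$ and $g\sim\pi_\gamma$. With $c_\gamma=1-k_\gamma/N$, it gives
$$B_\gamma=\int\left\{\frac{(1+g)^{c_\gamma}}{1+gz_\gamma}\right\}^{N/2}\pi_\gamma(dg),\qquad \hat{\boldsymbol\nu}=E\Big(\frac g{1+g}\,\Big|\,\mathbf Y,M_4\Big)\mathbf H_4\mathbf Y.\tag{4}$$
The integrand is at most $(1+g)^{-k_\gamma/2}z_\gamma^{-N/2}$.

We call $\pi_\gamma$ a *hyper-$g/r$ prior* if $g/r_\gamma$, with $r_\gamma=n/k_\gamma$, has a fixed positive density on $(0,\infty)$. This includes the priors HGr1, HGr2 and HGr3 of Wang (2017).

### 3.2 Exchangeable priors

We call $\Pi_5$ *exchangeable* if it is invariant under all $K!$ permutations of the cells. Every mixture of $g$-priors is exchangeable.

The following exchangeable prior, denoted by $\Pi_5^*$, will be optimal. Let $G_1,G_2,\dots$ list the nondegenerate, finitely supported distributions with rational atoms and weights. Choose an index $l$ with probability $2^{-l}$. Draw the $K$ values $\sqrt m\,\theta_{ij}$ independently from $G_l$, and subtract their average.

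### 3.3 Calibrated hyper-priors

For $\eta_0\ge0$ define
$$\rho_m(\eta_0)=\max_{h>0}\frac1h\left[\frac{1+h}{\{1+(1+\eta_0)h/c\}^{c}}-1\right],\qquad L_m(\eta_0)=\frac{\rho_m(\eta_0)}{1-\rho_m(\eta_0)}.\tag{5}$$
The function being maximized is continuous, is below one, and is positive for large $h$. Its limits at $0$ and $\infty$ are $-\eta_0$ and $0$. Hence the maximum exists and $0<L_m(\eta_0)<\infty$.

Put $\rho=\rho_m(\eta_0)$, $\zeta=(k_4/n)^{1/3}$ and $\tau=\zeta^2$. Define
$$\lambda_1=1,\qquad \lambda_2=\lambda_3=1+\zeta,\qquad \lambda_4=(1+\zeta)^2,\qquad \lambda_5=(1+\zeta)^3/c.$$
Let $\kappa_5=1+\eta_0$, and let $\kappa_\gamma=1$ for $\gamma\le4$. For $\gamma\ge2$, the *calibrated hyper-prior* $\pi_\gamma$ is the sum of three measures.

(i) An atom at $g=\lambda_\gamma\tau$, with mass $\frac14\{(1+\tau)/(1+\lambda_\gamma\tau)^{c_\gamma}\}^{N/2}$.

(ii) The image under $g=\kappa_\gamma\lambda_\gamma h$ of the measure
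$$\frac14\left\{\frac{1+h}{(1+\rho h)(1+\kappa_\gamma\lambda_\gamma h)^{c_\gamma}}\right\}^{N/2}\frac{dh}{(1+h)^2},\qquad h\ge\tau.$$

(iii) The remaining mass, with density proportional to $g^{-3/2}$ on $[e^{n^2},\infty)$.

Appendix E shows that (i) and (ii) have total mass at most $1/2$ for large $n$, so that $\pi_\gamma$ is a probability measure. The construction makes each Bayes factor essentially the same function of an inflated residual sum of squares. This is in the spirit of George and Foster (2000), who matched fixed values of $g$ to penalized criteria. We use these priors to prove sharpness and do not propose them as defaults.

## 4 Bayes factor consistency

### 4.1 Two bounds on the evidence

The first bound limits the evidence that an exchangeable prior can give to the full model.

**Lemma 1.** *If $\Pi_5$ is exchangeable, then along every regular sequence with limit $G$,*
$$\frac2n\log B_5\le\log(1+s)-\frac1m\log\mathcal N(G)+o_P(1).$$

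*Proof.* See Appendix A. □

The second bound shows that accurate estimation forces the additive model to receive a large amount of evidence. For $z\in(0,1]$ and $L\ge0$, write $z=\cos^2\alpha$ and $L=\tan^2\beta$ with $\alpha,\beta\in[0,\pi/2)$. Define
$$\Psi_L(z)=-2\log\cos\{\max(\alpha-\beta,0)\}.$$
In particular $\Psi_0(z)=-\log z$. An equivalent formula is
$$\Psi_L(z)=\sup_{h\ge0}\log\frac{1+h}{(1+\rho h)(1+hz)},\qquad \rho=\frac L{1+L}.\tag{6}$$

To verify (6), note that the denominator equals
$$\{\cos^2\beta+(1+h)\sin^2\beta\}\{(1+h)\cos^2\alpha+\sin^2\alpha\}.$$
By the Cauchy–Schwarz inequality this is at least $(1+h)\cos^2(\alpha-\beta)$. For $\alpha>\beta>0$, equality holds exactly at
$$1+h=\tan\alpha/\tan\beta.\tag{7}$$
For $\beta=0$ the supremum is approached as $h\to\infty$. For $\alpha\le\beta$ we have $\rho+z\ge1$, so it is attained at $h=0$.

**Lemma 2.** *Suppose that $\Pi_4$ satisfies (C) and $\mathcal L\le L<\infty$. Then along every sequence of effects,*
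$$\frac2n\log B_4\ge\Psi_L\Big(\frac{1+\eta}{1+s}\Big)-o_P(1).$$

*Proof.* See Appendix B. □

Lemma 2 requires no symmetry, support or tail condition on $\Pi_4$.

### 4.2 The smallest inconsistency region

**Theorem 1.** *Under hyper-$g/r$ priors, (C) holds and $\mathcal L=0$. Along every sequence of effects,*
$$\frac2n\log\mathrm{BF}[M_5:M_4]\to\log(1+\eta)-\frac1m\log(1+ms)\tag{8}$$
*in probability.*

*Proof.* See Appendix C. □

For $m=2$, the interaction is missed when $\eta<\sqrt{2\delta}$. Weak main effects can therefore hide an interaction whose mean square is many times their own. The next theorem shows that this is not a defect of the particular hyper-prior.

**Theorem 2.** *Let $\Pi_4$ be any prior sequence satisfying (C) with $\mathcal L=0$.*

*(a) If $\Pi_5$ is exchangeable, then along every regular sequence with limit $G$,*
$$\frac2n\log\mathrm{BF}[M_5:M_4]\le\log(1+\eta)-\frac1m\log\mathcal N(G)+o_P(1).\tag{9}$$
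*Hence the Bayes factor tends to zero exponentially fast when $(1+\eta)^m<\mathcal N(G)$.*

*(b) If $\Pi_5$ is any mixture of $g$-priors, then along every sequence of effects the left side of (9) is at most the limit in (8) plus $o_P(1)$.*

*Proof.* For (a), subtract the bound of Lemma 2 with $L=0$ from that of Lemma 1. For (b), replace Lemma 1 by the maximum over $g$ of the integrand in (4), which is evaluated in (15). □

**Theorem 3.** *Use a hyper-$g/r$ prior for $M_4$ and the prior $\Pi_5^*$ for $M_5$. Then equality holds in (9) along every regular sequence. Moreover, in probability, $B_5\to0$ under $M_1$ and $B_5\to\infty$ along every regular sequence with $s>0$.*

*Proof.* See Appendix D. □

By (2), this pair of priors also prefers $M_4$ to $M_5$ along regular sequences for which $M_4$ is true. Apart from its boundary, the set
$$\{\eta>0:\ (1+\eta)^m<\mathcal N(G)\}$$
is thus the smallest inconsistency region under the assumptions of Theorem 2(a). The hyper-$g/r$ priors attain the optimal exponent exactly when $G$ is normal.

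### 4.3 The cost of reducing the region

We now allow $\mathcal L>0$ and ask that every interaction with $\eta>\eta_0$ be detected, whatever the main effects are.

**Theorem 4.** *Fix $\eta_0\ge0$.*

*(a) Suppose that $\Pi_4$ satisfies (C), that $\Pi_5$ is exchangeable, and that $\mathcal L<L_m(\eta_0)$. Then there is a regular sequence with $\eta>\eta_0$ along which $\mathrm{BF}[M_5:M_4]\to0$ exponentially fast in probability.*

*(b) The calibrated hyper-priors have $\mathcal L=L_m(\eta_0)$. If $M_\gamma$ is true, and either $\gamma\le4$ or $\eta>\eta_0$, then $\mathrm{BF}[M_\gamma:M_{\gamma'}]\to\infty$ in probability for every $\gamma'\ne\gamma$. In addition, $B_5\to\infty$ in probability whenever $s>0$. For fixed large $n$ and $\gamma\ge2$, $B_\gamma\to\infty$ as $R_\gamma^2\to1$.*

*Proof.* See Appendix E. □

The last two assertions show that the frontier is attained while keeping consistency against the null model and avoiding the information paradox. Taking $\eta_0=0$ gives the cost of full consistency.

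**Corollary 1.** *Consider all prior sequences with exchangeable $\Pi_5$ such that $\mathrm{BF}[M_\gamma:M_{\gamma'}]\to\infty$ in probability whenever $M_\gamma$ is true and $\gamma'\ne\gamma$. The minimum of $\mathcal L$ over this class is $L_m(0)$, and mixtures of $g$-priors attain it. Moreover,*
$$L_2(0)=\frac{\sqrt2-1}{2},\qquad \frac{0.215}{m}<L_m(0)\le\frac1{4(m-1)}\quad(m\ge2).$$

*Proof.* Consistency implies (C), so the first assertion follows from Theorem 4.

For $m=2$, the substitution $y=\sqrt{1+2h}$ turns the function in (5) into $(y-1)/\{y(y+1)\}$. Its maximum is $3-2\sqrt2$, attained at $y=1+\sqrt2$. This gives $L_2(0)$.

For the lower bound, concavity of $x\mapsto x\log(1+h/x)$ gives
$$\log(1+h)-c\log(1+h/c)\ge\frac1m\Big\{\log(1+h)-\frac h{1+h}\Big\}.$$
Taking $h=2$ and using $e^x-1\ge x$, we obtain
$$L_m(0)>\rho_m(0)\ge\frac{\log3-2/3}{2m}>\frac{0.215}m.$$

For the upper bound, put $\rho=\rho_m(0)$. The function $\log(1+h)-\log(1+\rho h)-c\log(1+h/c)$ is nonpositive and vanishes at a maximizer $h$ of (5). Its derivative vanishes there, so
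$$\frac\rho{1+\rho h}=\frac{(1-c)h}{(1+h)(c+h)}.$$
Solving gives $L_m(0)=h/\{(m-1)(1+h)^2\}\le1/\{4(m-1)\}$. □

## 5 Numerical comparisons

Table 1 compares the detection boundaries. The first row is Theorem 4.2 of Maruyama (2012). The second is the boundary of Girón et al. (2010), as stated in equation (3.7) of Wang and Maruyama (2016).

| Prior | Boundary value of $(1+\eta)^m$ |
|---|---|
| Beta-prime | $m(1+s)$ |
| Intrinsic | $(m+s)^m/(1+m)^{m-1}$ |
| Hyper-$g/r$ (optimal $g$-prior mixture) | $1+ms$ |
| $\Pi_5^*$ (optimal exchangeable prior) | $\mathcal N(G)$ |

Table 1: The full model is preferred to the additive model when $(1+\eta)^m$ exceeds the entry. Optimality is subject to (C) and $\mathcal L=0$.

The third entry is always below the first. By the arithmetic–geometric mean inequality it is also below the second, except at $s=1$, where they agree.

The gain from the third row to the fourth is unbounded. Take balanced signs $u_i,v_j=\pm1$ and
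$$\theta_{ij}=\sqrt{\delta/2}\,(u_i+v_j)+\sqrt\eta\,u_iv_j.$$
The cell means take at most three values. Since $\frac12\log\mathcal N(G)$ is the mutual information between a cell mean and its noisy version, $\mathcal N(G)\le9$. For $m=2$, the prior $\Pi_5^*$ therefore detects every $\eta>2$, whatever $\delta$ is. Under (C) and $\mathcal L=0$, every mixture of $g$-priors misses $\eta<\sqrt{2\delta}$.

The region also contains ordinary simulation settings. Wang (2017) takes $a=b=30$ and $m=6$, and draws normal row, column and interaction effects with a common variance $t\in\{0.05,0.2\}$. The asymptotic version of this experiment has $\delta=2t$, $\eta=t$ and normal $G$. Since
$$1.05^6\approx1.34<1.9,\qquad 1.2^6\approx2.99<4.6,$$
both settings lie inside the region of Theorem 2. In this limit the hyper-$g/r$ priors correctly prefer $M_5$ to $M_1$, which is the comparison reported there. However, they prefer the false model $M_4$ to $M_5$.

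Table 2 evaluates the cost in Corollary 1.

| $m$ | 2 | 3 | 6 | 10 |
|---|---|---|---|---|
| $L_m(0)$ | 0.2071 | 0.1056 | 0.0428 | 0.0239 |
| $mL_m(0)$ | 0.414 | 0.317 | 0.257 | 0.239 |

Table 2: The least estimation loss compatible with full consistency. The second row expresses it as a fraction of the loss from fitting all $ab$ cell means by least squares.

## 6 Concluding remarks

In the layouts studied here, an exchangeable prior on the full model cannot be combined with both consistent selection and consistent estimation of the additive model. If estimation is kept, the entropy power gives the exact inconsistency region. If selection is kept, $L_m(0)$ is the exact estimation loss.

Exchangeability cannot be dropped from Theorem 2. Suppose that the full model uses separate scales $g_1$ on $V_4$ and $g_2$ on the interaction space, in the manner of Rouder et al. (2012) and Som et al. (2014). Its Bayes factor is
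$$(1+g_1)^{-k_4/2}(1+g_2)^{-(k_5-k_4)/2}\Big\{z_5+\frac{z_4-z_5}{1+g_2}+\frac{1-z_4}{1+g_1}\Big\}^{-N/2}.$$
Take $g_1=n/k_4$ and give $g_2$ a fixed positive density. Restricting to $g_2$ near $m\eta$ shows that the exponent of $\mathrm{BF}[M_5:M_4]$ is at least $\log(1+\eta)-m^{-1}\log(1+m\eta)$. This is positive for every $\eta>0$. Our results show that some such use of the row and column structure is necessary for achieving both kinds of consistency.

We have not treated unbalanced designs, layouts in which one factor has a bounded number of levels, or points exactly on the boundaries.

## Appendix A: Proof of Lemma 1

By invariance, we take the true values to be $\mu=0$ and $\sigma=1$ in all proofs. The present argument uses the method of types (Cover and Thomas, 2006, Chapter 11).

In orthonormal coordinates, $\mathbf Y$ consists of two independent parts. The scaled cell averages form $\mathbf X\sim N_K(\boldsymbol\xi,\mathbf I)$, where $\xi_{ij}=\sqrt m\,\theta_{ij}$. The within-cell residuals form $\mathbf W\sim N_{n-K}(\mathbf 0,\mathbf I)$. Denote this law by $P_{\boldsymbol\xi}$. By (3) and exchangeability, $B_5$ is symmetric in the coordinates of $\mathbf X$.

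Put $J=\log(1+s)-m^{-1}\log\mathcal N(G)$. Let $P_0=N_n(\mathbf 0,(1+s)\mathbf I)$, which belongs to $M_1$. For a finitely supported distribution $G'$, let $P_{G'}$ be the law of $\mathbf Y$ when the coordinates of $\boldsymbol\xi$ are drawn independently from $G'$.

Under $P_{\boldsymbol\xi}$, the empirical distribution of $\mathbf X$ converges in probability to the law with density $f_G$, and so does its second moment. The function $\log f_{G'}$ is continuous with at most quadratic growth. Hence
$$K^{-1}\sum_{i,j}\log f_{G'}(X_{ij})\to\int f_G\log f_{G'}.$$
Also $\|\mathbf W\|^2/(n-K)\to1$ and $\|\mathbf Y\|^2/n\to1+s$. It follows that
$$\frac2n\log\frac{dP_{G'}}{dP_0}(\mathbf Y)\to J-\frac2m\,\mathrm{KL}(f_G\,\|\,f_{G'})\le J\tag{10}$$
in $P_{\boldsymbol\xi}$-probability.

Fix $\epsilon>0$. Choose a step function $Q$ with finitely many steps such that $\int(x-Q(x))^2dG<\epsilon$. We may require that each step has positive $G$-probability and that no jump is at an atom of $G$. Let $G'$ be the image of $G$ under $Q$, and put $\xi'_{ij}=Q(\xi_{ij})$.

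By regularity, $\Delta=\|\boldsymbol\xi-\boldsymbol\xi'\|^2\le K\epsilon$ for large $n$. Under $P_{\boldsymbol\xi}$, the log likelihood ratio of $P_{\boldsymbol\xi}$ to $P_{\boldsymbol\xi'}$ is $N(\Delta/2,\Delta)$. Thus, uniformly over events $\mathcal A$,
$$P_{\boldsymbol\xi}(\mathcal A)\le e^{K\epsilon}P_{\boldsymbol\xi'}(\mathcal A)+o(1).\tag{11}$$

The relative frequencies in $\boldsymbol\xi'$ converge to the probabilities of $G'$. By Stirling's formula, a sample of size $K$ from $G'$ is a permutation of $\boldsymbol\xi'$ with probability $e^{-o(K)}$. For events symmetric in $\mathbf X$, this gives
$$P_{\boldsymbol\xi'}(\mathcal A)\le e^{o(K)}P_{G'}(\mathcal A).\tag{12}$$

Now take the symmetric event
$$\mathcal A=\big\{dP_{G'}/dP_0\le e^{n(J/2+\epsilon)}\big\}\cap\big\{B_5>e^{n(J/2+3\epsilon)}\big\}.$$
Since $B_5$ has mean one under $P_0$, Markov's inequality gives $P_{G'}(\mathcal A)\le e^{-2n\epsilon}$. By (11) and (12), $P_{\boldsymbol\xi}(\mathcal A)\to0$. The first event in the intersection has probability tending to one by (10). Therefore $P_{\boldsymbol\xi}\{B_5>e^{n(J/2+3\epsilon)}\}\to0$, and $\epsilon$ was arbitrary. □

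## Appendix B: Proof of Lemma 2

We use the classical link between a posterior mean and the gradient of a log marginal density; see Brown (1971). With unknown variance, the link takes the form of an inequality.

**Step 1: Uniform regularity.** For $\mathbf v\in V_4$ with $\|\mathbf v\|<1$, define
$$F_n(\mathbf v)=\frac2N\log\iint\exp\big(w\mathbf v'\boldsymbol\theta-\|\boldsymbol\theta\|^2/2\big)\,\chi_N(dw)\,\Pi_4(d\boldsymbol\theta).$$
Then $(2/N)\log B_4=F_n(\mathbf H_4\mathbf U)$. The exponent in the integrand is at most $w^2\|\mathbf v\|^2/2$, so
$$F_n(\mathbf v)\le-\log(1-\|\mathbf v\|^2).$$
As a finite log Laplace transform, $F_n$ is convex and smooth on the open unit ball.

Apply (C) with a small $\delta$. For large $n$ there is then a point $\mathbf v_0$ with $\|\mathbf v_0\|\le1/2$ and $F_n(\mathbf v_0)\ge0$. For any $\mathbf v$ in the unit ball, write $\mathbf v_0=\mathbf v/8+7\mathbf v_1/8$, where $\|\mathbf v_1\|\le5/7$. Convexity gives
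$$F_n(\mathbf v)\ge-7F_n(\mathbf v_1)\ge-7\log(49/24).$$
A convex function bounded in absolute value by $C$ on a ball of radius $t'$ is $2C/(t'-t)$-Lipschitz on the concentric ball of radius $t<t'$. Hence, on each ball of radius less than one, the $F_n$ have a Lipschitz constant that does not depend on $n$.

**Step 2: The posterior mean controls the slope.** Fix the data, and put $\mathbf v=\mathbf H_4\mathbf U$ and $x=\mathbf v'\boldsymbol\theta$. The posterior of $(w,\boldsymbol\theta)$ is proportional to the measure defining $F_n(\mathbf v)$. All moments below exist because $\|\mathbf v\|<1$ almost surely and $N>2$.

Given $\boldsymbol\theta$, the density of $w$ is proportional to $w^{N-1}e^{-w^2/2+wx}$. Integration by parts gives the posterior identities
$$E(w^2)=N+E(wx),\qquad E(x/w)=1-(N-2)E(w^{-2}).$$
Moreover,
$$E(wx)=\frac N2\,\mathbf v'\nabla F_n(\mathbf v),\qquad q:=E(x/w)=\frac{(\mathbf H_4\mathbf Y)'\hat{\boldsymbol\nu}}{\|\mathbf Y_c\|^2}.$$
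In particular $q<1$. Since $E(w^2)E(w^{-2})\ge1$,
$$\frac12\,\mathbf v'\nabla F_n(\mathbf v)\ge\frac{N-2}{N(1-q)}-1.\tag{13}$$

**Step 3: Integration along a ray.** Let $\mathbf u_n\in V_4$ be unit vectors whose projections on $V_2$ and $V_3$ have norms bounded away from zero. By Step 1, every subsequence has a further subsequence along which $F_n(t\mathbf u_n)$ converges, locally uniformly in $t\in[0,1)$. The limit $f$ is convex and locally Lipschitz.

Fix $t\in(0,1)$ and put $d=t^2/(1-t^2)$. Sample with true effect $\sqrt{nd}\,\mathbf u_n$, so that $M_4$ is true. Since $k_4=o(n)$, we have $\|\mathbf H_4\mathbf e\|=o_P(\sqrt n)$, and hence $\|\mathbf v-t\mathbf u_n\|\to0$ in probability. Condition (C) and the Lipschitz bound give $f(t)\ge0$.

The assumption $\mathcal L\le L$ gives $\|\hat{\boldsymbol\nu}-\mathbf H_4\mathbf Y\|^2/n\le L+o_P(1)$. By the Cauchy–Schwarz inequality,
$$q\ge\frac{d-\sqrt{Ld}}{1+d}-o_P(1).$$
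For small $\epsilon>0$, convexity gives
$$F_n((1+\epsilon)\mathbf v)-F_n(\mathbf v)\ge\epsilon\,\mathbf v'\nabla F_n(\mathbf v).$$
Insert (13), let $n\to\infty$, and then let $\epsilon\downarrow0$. The right derivative of $f$ satisfies
$$\frac{tf'_+(t)}2\ge\frac{d-\sqrt{Ld}}{1+\sqrt{Ld}}.\tag{14}$$

Write $t=\sin\alpha$, so that $\sqrt d=\tan\alpha$, and recall that $\sqrt L=\tan\beta$. Then (14) says that the right derivative of $\alpha\mapsto f(\sin\alpha)$ is at least $2\tan(\alpha-\beta)$. Integrating from $\beta$ and using $f\ge0$ gives $f(t)\ge\Psi_L(1-t^2)$. This holds for every subsequential limit, so
$$\liminf_n F_n(t\mathbf u_n)\ge\Psi_L(1-t^2),\qquad 0\le t<1.$$
Any sequence of unit vectors in $V_4$ can be approximated uniformly by sequences of the kind just considered. By Step 1, the same bound holds for it.

**Step 4: Arbitrary effects.** Along any sequence of effects, (1) gives
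$$\big\|\mathbf H_4\mathbf U-\mathbf H_4\boldsymbol\theta/\sqrt{n(1+s)}\big\|\to0$$
in probability. The deterministic vector in this display has squared norm tending to $\delta/(1+s)$. Steps 1 and 3 now give the lemma. □

## Appendix C: Proof of Theorem 1

For $\gamma=5$, multiply the logarithm of the integrand in (4) by $2/N$. By (1), the result converges locally uniformly in $g$, in probability, to
$$c\log(1+g)-\log\{1+gc/(1+s)\}.$$
The bound following (4) makes large $g$ uniformly negligible. Differentiation shows that the limit is maximized at $g=ms$. Therefore
$$\frac2n\log\max_{g\ge0}\left\{\frac{(1+g)^{c_5}}{1+gz_5}\right\}^{N/2}\to\log(1+s)-\frac1m\log(1+ms).\tag{15}$$
A hyper-$g/r$ prior gives each neighborhood of $ms$ a mass bounded away from zero. Hence $(2/n)\log B_5$ has the same limit.

For $\gamma=4$ we have $B_4\le z_4^{-N/2}$. The interval $[r_4,2r_4]$ has fixed positive prior mass. Uniformly on it, $g\to\infty$ and $(k_4/N)\log(1+g)\to0$. Consequently,
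$$\frac2n\log B_4\to\log\frac{1+s}{1+\eta}.$$
This proves (8) and (C).

Suppose that $M_4$ is true, so that $z_4\to z=1/(1+\delta)<1$. For fixed $C$, the contribution of $g\le C$ to $B_4$ has exponent at most $\log\{(1+C)/(1+Cz)\}<-\log z$. Its posterior probability therefore tends to zero. The shrinkage factor in (4) tends to one, and $\mathcal L=0$. □

## Appendix D: Proof of Theorem 3

Let $J$ be as in Appendix A. In view of Lemma 1 and Appendix C, equality in (9) follows once we show that $(2/n)\log B_5\ge J-o_P(1)$.

Fix $l$, and let $p_l$ be the density of $P_{G_l}$. The flat prior on $\mu$ absorbs the centering in $\Pi_5^*$. Thus the marginal likelihood of $M_5$ is at least
$$2^{-l}\iint\sigma^{-n-1}p_l\big((\mathbf Y-\mu\mathbf 1_n)/\sigma\big)\,d\mu\,d\sigma.$$
Since $G_l$ has bounded support, $\|\nabla\log p_l(\mathbf y)\|\le\|\mathbf y\|+C_l\sqrt n$ for a constant $C_l$. On the set $|\mu|\le1/n$, $|\sigma-1|\le1/n$, the logarithm of the integrand therefore differs from $\log p_l(\mathbf Y)$ by $O_P(1)$.

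The marginal likelihood of $M_1$ is
$$\tfrac12n^{-1/2}\Gamma(N/2)(\pi\|\mathbf Y_c\|^2)^{-N/2}.$$
Its logarithm is $-(n/2)\log\{2\pi e(1+s)\}+o_P(n)$, and so is the log density of $P_0$ at $\mathbf Y$. By (10),
$$\frac2n\log B_5\ge J-\frac2m\,\mathrm{KL}(f_G\,\|\,f_{G_l})-o_P(1).$$
For any coupling $(\xi,\xi')$ of $G$ and $G_l$, convexity of relative entropy bounds the divergence by $E(\xi-\xi')^2/2$. A suitable $l$ makes this arbitrarily small. This proves equality in (9). If $s>0$, then $J>0$ by (2) and $(1+s)^m>1+ms$, so $B_5\to\infty$.

Finally, let $\mathcal T=\{z_5\ge c-n^{-1/4}\}$. Its probability under $M_1$ tends to one. Under the $l$th prior component,
$$z_5\to\frac{c}{1+\operatorname{Var}(G_l)/m}<c.$$
By dominated convergence, the prior predictive probability of $\mathcal T$ tends to zero. This probability equals the null expectation of $B_5\mathbb 1_{\mathcal T}$. Hence $B_5\to0$ in probability under $M_1$. □

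## Appendix E: Proof of Theorem 4

### Part (a)

Put $L=\mathcal L$ and $\rho=L/(1+L)<\rho_m(\eta_0)$. By (5) and continuity, there are $h>0$ and $\eta>\eta_0$ such that
$$\frac{1+h}{1+\rho h}>\{1+(1+\eta)h/c\}^c.\tag{16}$$
The function $x\mapsto\log(1+x)-c\log\{1+(1+\eta)x/c\}$ vanishes at zero and is nonincreasing on $[0,(m-1)\eta/(1+\eta)]$. By (16) it is positive at $h$. Therefore
$$s:=\frac{(1+\eta)h}{m-1}>\eta.$$
Put $\delta=s-\eta$ and $z=(1+\eta)/(1+s)$. Then $(1+\eta)h/c=ms$ and $1+hz=(1+ms)/(1+s)$. By (6) and (16),
$$\Psi_L(z)>c\log(1+ms)-\log\frac{1+ms}{1+s}=\log(1+s)-\frac1m\log(1+ms).\tag{17}$$

It remains to find a regular sequence with these values of $\delta$ and $\eta$ and with normal limit. Form cell values as sums of independent centered normal row, column and cell terms, with variances $\delta/2$, $\delta/2$ and $\eta$.

Cells in different rows and different columns are independent. The cell average of any bounded continuous function of these values, or of their first or second power, thus has variance $O(1/a+1/b)$. Also, the projection of the cell terms onto $V_4$ has squared norm $O_P(k_4)=o_P(n)$. After centering, the limits defining $\delta$, $\eta$ and regularity all hold in probability, with $G=N(0,ms)$. We may therefore select deterministic realizations along which they hold.

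For this sequence $\mathcal N(G)=1+ms$. Lemmas 1 and 2, together with the strict inequality (17), prove (a). □

### Part (b)

Now put $\rho=\rho_m(\eta_0)$ and $L=L_m(\eta_0)$. Note that $\zeta\to0$, that $n\zeta^3=k_4\to\infty$, and that $n^{-1/2}+k_4/n=o(\zeta)$.

**Step 1: The priors are proper.** Component (ii) has mass at most $1/4$ provided that
$$1+h\le(1+\rho h)(1+\kappa_\gamma\lambda_\gamma h)^{c_\gamma}\qquad(h\ge0).$$
For $\gamma=5$ this follows from (5), because $c_5\ge c$. For $\gamma\le4$ and large $n$, it follows from $(1+h)^{k_\gamma/N}\le1+k_\gamma h/N\le1+\rho h$.

For component (i), we have $c_\gamma\lambda_\gamma\ge1+\zeta/2\ge1+\lambda_\gamma\tau$ for large $n$. Hence
$$(1+\lambda_\gamma\tau)^{c_\gamma}\ge1+\frac{c_\gamma\lambda_\gamma\tau}{1+\lambda_\gamma\tau}\ge1+\tau,$$
and the atom has mass at most $1/4$.

Component (iii) therefore has mass at least $1/2$. Its tail makes $\int(1+g)^{(N-k_\gamma)/2}\pi_\gamma(dg)$ infinite. By monotone convergence, $B_\gamma\to\infty$ as $R_\gamma^2\to1$.

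**Step 2: A common function.** Put $Z_\gamma=\lambda_\gamma z_\gamma$, and define the decreasing functions
$$A_n(z)=\frac14\Big(\frac{1+\tau}{1+\tau z}\Big)^{N/2},\qquad D_n(z)=\frac14\int_\tau^\infty\Big\{\frac{1+h}{(1+\rho h)(1+hz)}\Big\}^{N/2}\frac{dh}{(1+h)^2}.$$
Let $S_n=A_n+D_n$. Components (i) and (ii) contribute exactly $A_n(Z_\gamma)$ and $D_n(\kappa_\gamma Z_\gamma)$ to $B_\gamma$.

By (1), all $z_\gamma$ and $Z_\gamma$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. On this event, component (iii) contributes at most $e^{-n^2/2+O(n)}$, whereas $A_n(Z_\gamma)\ge e^{-O(n)}$. Thus, with probability tending to one,
$$S_n(\kappa_\gamma Z_\gamma)\le B_\gamma\le4S_n(Z_\gamma).\tag{18}$$
This also holds for $\gamma=1$, since $B_1=Z_1=1$ and $1/4\le S_n(1)\le1/2$.

Suppose that $z$ is bounded away from zero and $z'\ge(1+\zeta/2)z$. There is a constant $C>0$ such that, for all $h\ge\tau$,
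$$\frac{1+hz'}{1+hz}\ge1+\frac\zeta2\,\frac{\tau z}{1+\tau z}\ge1+C\zeta^3.$$
Hence $S_n(z)/S_n(z')\ge(1+C\zeta^3)^{N/2}\to\infty$. By (18), $\mathrm{BF}[M_\gamma:M_{\gamma'}]\to\infty$ in probability whenever
$$P\{Z_{\gamma'}\ge(1+\zeta/2)\kappa_\gamma Z_\gamma\}\to1.\tag{19}$$

**Step 3: Selection.** Let $M_\gamma$ be true and $\gamma'\ne\gamma$. We verify (19) in each case.

- If $\gamma\le4$ and $V_\gamma\not\subset V_{\gamma'}$, then $z_{\gamma'}/z_\gamma$ exceeds a constant greater than one with probability tending to one. Both $\lambda_\gamma$ and $\lambda_{\gamma'}$ tend to one.
- If $V_\gamma\subset V_{\gamma'}$ and $\gamma'\le4$, then $z_{\gamma'}/z_\gamma=1-O_P(k_4/n)=1-o_P(\zeta)$. Also $\lambda_{\gamma'}/\lambda_\gamma\ge1+\zeta$.
- If $\gamma\le4$ and $\gamma'=5$, then $z_5/z_\gamma=c+O_P(n^{-1/2}+k_4/n)=c+o_P(\zeta)$. Also $\lambda_5/\lambda_\gamma\ge(1+\zeta)/c$.
- If $\gamma=5$ and $\eta>\eta_0$, then $\kappa_5Z_5\to(1+\eta_0)/(1+s)$. Also $Z_{\gamma'}\ge z_4\to(1+\eta)/(1+s)$.

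Moreover, if $s>0$ then $Z_5\to1/(1+s)<1$. Since $N\tau\to\infty$, we have $B_5\ge A_n(Z_5)\to\infty$.

**Step 4: Estimation.** Let $M_4$ be true, and let $T\in[0,1]$ be the shrinkage factor in (4). Then
$$\|\hat{\boldsymbol\nu}-\boldsymbol\theta\|^2/n=(1-T)^2\delta+o_P(1).$$
If $\delta\le L$, this is at most $L+o_P(1)$.

Suppose that $\delta>L$. We have $Z_4\to z=1/(1+\delta)$. By (6) and (7), the function
$$h\mapsto\log\frac{1+h}{(1+\rho h)(1+hz)}$$
has a positive maximum, attained only at $h^*=\sqrt{\delta/L}-1$. It tends to $-\infty$ as $h\to\infty$, locally uniformly in $z$.

Component (i) contributes $e^{o_P(n)}$ to $B_4$, and component (iii) is negligible. The posterior therefore concentrates on component (ii), in arbitrarily small neighborhoods of $h^*$. Since $\lambda_4\to1$,
$$1-T\to\frac1{1+h^*}=\sqrt{L/\delta},$$
and the loss converges to $L$. Hence $\mathcal L=L_m(\eta_0)$. □
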